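# The Age Cost of Erasures under Linear Coding in Large Broadcast Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Age of Information (AoI) is considered in an $M$-user broadcast network with feedback. The users have equal weights, fresh packets are always available, and erasures are independent with a fixed probability $\epsilon\in(0,1)$. Without erasures, the minimum average AoI is $(M+1)/2$. We ask how much erasures add to this value when the encoder may send any linear combination of whole packets. Over fields of size at most polynomial in $M$, the answer is $\Theta(M/\log M)$.

The lower bound holds for every adaptive code of this kind, with unlimited memory at the encoder and the users. The bound obtained from the capacity region certifies only a constant penalty. Our converse extends the known lower bound for linear index coding on dense random graphs to codes that use feedback to shape their own side information. A two-phase XOR policy attains the same order.

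**Index Terms:** Age of Information, Broadcast Packet Erasure Channels, Feedback, Linear Network Coding, Minrank

## I. Introduction

A base station that keeps many devices up to date can send only one packet at a time, so the information at each device grows old while the others are served. Age of Information (AoI) [1] quantifies this staleness. With $M$ equally weighted users and a perfect channel, round robin gives the minimum average age $(M+1)/2$. If packets are erased with probability $\epsilon$, the best uncoded policy serves the oldest user [2], and the average age becomes $(M+1)/(2(1-\epsilon))$.

Chen and Saeedi Bidokhti [3] proposed reducing age by XOR-ing overheard packets on a two-user broadcast packet erasure channel (BPEC). They derived a lower bound from the capacity region and anticipated larger gains in larger networks. The $M$-user framework of [4] has lower bounds in terms of communication and arrival rates, and simulations in which the gain increases with $M$. Adaptive coding of multi-symbol updates for two users is treated in [5].

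Two other lines of work are relevant. The feedback capacity of symmetric BPECs was found in [6], [7], and finite-length performance for two users was studied in [8]. In index coding [9], [10], the side information is given in advance, and the optimal linear code length is the minrank of a graph. Golovnev, Regev and Weinstein [11] proved that a random graph of constant density on $M$ vertices has minrank $\Theta(M/\log M)$ over fields of polynomial size. This is the closest predecessor of our converse.

In this work, we ask *how much of the erasure penalty survives optimal linear coding*. Capacity does not settle the question, because the argument of [3] gives only $(M+1)/2+O(1)$ for $M$ users. Nor does [11] settle it, since it applies to an encoder that first sends every packet uncoded. A general encoder can code from the first slot and react to every acknowledgment. Its users then hold subspaces that depend on one another and on the entire erasure history.

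Our main contribution is a converse for all such encoders. Assume independent erasures with fixed probability $\epsilon\in(0,1)$. For large $M$, every policy that linearly combines whole packets over $\mathbb F_q$ has average age at least
$$\frac{M+1}{2}+c(\epsilon)\frac{M}{\ln(qM)}.$$
We also give a policy with average age $M/2+O(M/\ln M)$. For fields of polynomial size, coding therefore removes the factor $1/(1-\epsilon)$ in the limit, and the relative excess decays exactly as $1/\log M$. Under the same assumptions, the minimum expected time to deliver one packet to each user is $M+\Theta(M/\log M)$.

Section II describes the model. Section III proves the lower bound, with technical lemmas deferred to the appendices. Section IV analyzes the matching policy, and Section V discusses consequences and limitations.

## II. System Model

Time is slotted, and the users are indexed by $[M]=\{1,\dots,M\}$. A fresh packet is generated for each user at the start of every slot. Packets are independent uniform vectors of a common length over $\mathbb F=\mathbb F_q$.

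In slot $t$, the encoder broadcasts one packet, which reaches a random set $S_t\subseteq[M]$. The events $\{i\in S_t\}$ are independent over users and slots, and each has probability $p=1-\epsilon$. The encoder learns $S_t$ at the end of slot $t$.

**Definition 1.** A policy is *$\mathbb F_q$-linear* if each transmission is an $\mathbb F_q$-linear combination of packets generated so far, with one scalar coefficient per packet. The coefficients in slot $t$ may depend arbitrarily on $S_1,\dots,S_{t-1}$ and on independent randomness.

The users know all coefficients and keep everything they receive. A user has *decoded* a packet when the unit vector of that packet lies in the span of the coefficient vectors it has received. Otherwise the packet is independent of its observations. The three-action policies of [3] are linear in this sense.

Let $h_i(t)$ be $t$ minus the generation slot of the newest packet of user $i$ that this user has decoded before slot $t$. Each user starts with a packet from slot $0$. The average AoI of a policy $\pi$ is
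$$J^\pi=\limsup_{T\to\infty}\frac1{MT}\sum_{t=1}^T\sum_{i=1}^M\mathbb E[h_i(t)].$$
Let $J^*(M,q)$ be its infimum over $\mathbb F_q$-linear policies.

Throughout, $\epsilon\in(0,1)$ is fixed and $\Lambda=\ln(qM)$. Unless stated otherwise, constants and the meaning of "large $M$" depend only on $\epsilon$. Information is measured in nats.

**Remark 1.** By [6], [7], the sum capacity is $C_M=M/\sum_{j=1}^M(1-\epsilon^j)^{-1}$. The method of [3] therefore gives
$$J^\pi\ge \frac{M}{2C_M}+\frac12=\frac{M+1}2+\frac12\sum_{j=1}^M\frac{\epsilon^j}{1-\epsilon^j},$$
and the last sum is bounded in $M$.

## III. A Lower Bound

**Theorem 1.** *There is $c=c(\epsilon)>0$ such that, for large $M$ and every $q$, every $\mathbb F_q$-linear policy satisfies*
$$J^\pi\ge\frac{M+1}{2}+\frac{cM}{\ln(qM)}.$$

### A. Reduction to One Packet per User

A *one-shot code* has a single packet for each user. In slot $t$ it sends the combination given by a row vector $g_t\in\mathbb F^M$, chosen as in Definition 1.

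**Theorem 2.** *There is $\eta=\eta(\epsilon)>0$ with the following property for large $M$ and every $q$. Run a one-shot code until a stopping time $\tau$ with $M/2\le\tau\le2M$, and let $N$ be the number of users that have decoded their own packets. Then*
$$\mathbb E[\tau-N]\ge\eta M/\Lambda .$$

*Proof of Theorem 1.* Fix $t>M$ and an integer $0\le\tau\le M$. Consider the window of $\tau$ slots preceding slot $t$, and condition on the history before it.

Apply the following linear map to the coefficient vectors. It sends the unit vectors of packets generated before the window to zero, and those of user $i$'s packets generated in the window to $e_i\in\mathbb F^M$. Earlier transmissions become zero. The window becomes a one-shot code in which every user with $h_i(t)\le\tau$ decodes.

There are at most $\tau$ such users, by dimension. If $\tau\ge M/2$, their expected number is at most $\tau-\eta M/\Lambda$, by Theorem 2. Hence
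$$\sum_i\mathbb E[h_i(t)]\ge\sum_{\tau=0}^M\mathbb E\,|\{i:h_i(t)>\tau\}|\ge\frac{M(M+1)}2+\frac M2\cdot\frac{\eta M}{\Lambda}.$$
This proves the claim with $c=\eta/2$. ∎

To prove Theorem 2, we may fix the encoder's own randomness. Set $T=2M$ and $Z=(S_1,\dots,S_T)$, and put $g_t=0$ for $t>\tau$.

### B. Chains of Subspaces

For $S\subseteq[M]$, let $\mathbb F^S$ be the space of vectors supported on $S$. A *chain* is a sequence of subspaces
$$\mathbb F^M=A_0\supseteq A_1\supseteq\dots\supseteq A_T.$$
Inclusions, sums and intersections of chains are taken termwise, as is the sum of a chain and a subspace.

The code defines the chain $K_t=\ker g_1\cap\dots\cap\ker g_t$. Note that $K_t$ is determined *before* $S_t$ is drawn. For any chain $A$, define
$$U(A)=\big|\{t:\ K_{t-1}\not\subseteq A_t+\mathbb F^{S_t}\}\big|.$$
Enlarging $A$ cannot increase $U(A)$.

**Lemma 1.** *For every $Z$, there is a subspace $R$ with $\dim R\le\tau-N$ and $U(K+R)=0$.*

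*Proof.* Let $G$ have rows $g_1,\dots,g_\tau$, and let $\mathcal D$ be the set of users that decode. Their decoding coefficients form an $M\times\tau$ matrix $D$ whose column $t$ lies in $\mathbb F^{S_t}$, and $DG$ is the coordinate projection onto $\mathbb F^{\mathcal D}$. Thus $\mathrm{Id}-GD$ vanishes on the $N$-dimensional space $G\mathbb F^{\mathcal D}$, and has rank at most $\tau-N$.

Call slot $t$ innovative if $K_t\ne K_{t-1}$. The innovative rows are independent, so there is a linear map $\Theta:\mathbb F^\tau\to\mathbb F^M$ with $g_s\Theta v=v_s$ for all innovative $s$. Let $R$ be the image of $\Theta(\mathrm{Id}-GD)$.

For innovative $t$, the vector
$$a_t=De_t+\Theta(\mathrm{Id}-GD)e_t\in\mathbb F^{S_t}+R$$
satisfies $g_sa_t=1_{\{s=t\}}$ for all innovative $s$. Hence $K_{t-1}=K_t+\mathbb Fa_t$, and slot $t$ is not counted by $U(K+R)$. The other slots are trivially not counted. ∎

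We will show that causality forces $U(K)$ to be of order $M$ on average, and that a subspace needs dimension of order $M/\Lambda$ to remove this count. The difficulty is that $R$ depends on all of $Z$.

To compare chains, define
$$d(A,B)=\min\{\dim\Delta:\ A\subseteq B+\Delta\},$$
where one subspace $\Delta$ must serve at all times. This quantity is nondecreasing in $A$, nonincreasing in $B$, and obeys the triangle inequality.

**Lemma 2.** *With $A_{T+1}=0$,*
$$d(A,B)=\sum_{t=1}^T\dim\frac{A_t+B_t}{A_{t+1}+B_t}=\sum_{t=1}^T\dim\frac{A_t\cap B_{t-1}}{A_t\cap B_t}.\tag{1}$$
*Moreover, $d(A,B)=d(A,A\cap B)$ and $d(A,B\cap B')\le d(A,B)+d(A,B')$.*

A *$\theta$-random set* contains each element of $[M]$ independently with probability $\theta$. For such a set $S$ and $\alpha\in(0,1)$, let
$$\psi(V)=\mathbb E\dim(V+\mathbb F^S)-\alpha\dim V .$$
For subspaces $P\subseteq Y$, we have
$$\psi(Y)-\psi(P)=(1-\alpha)\dim\frac YP-\mathbb E\dim\frac{Y\cap(P+\mathbb F^S)}{P}.\tag{2}$$
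Call $P$ *$(\theta,\alpha)$-stable* if (2) is nonnegative for every $Y\supseteq P$. A chain has this property if all its terms do. The following construction is standard in the theory of principal partitions [12].

**Lemma 3.** *The function $\psi$ is submodular. Among the subspaces containing $V$, it has a smallest minimizer, called the closure of $V$. The closure is $(\theta,\alpha)$-stable, is monotone in $V$, and equals $V$ if $V$ is $(\theta,\alpha)$-stable. If $P\subseteq Y$ are chains and $P$ is $(\theta,\alpha)$-stable, then*
$$\mathbb E\,d\big(Y\cap(P+\mathbb F^S),P\big)\le(1-\alpha)\,d(Y,P).\tag{3}$$

Lemmas 2 and 3 are proved in Appendix A.

We now fix the parameters. Let $\theta_0=p$ and $\theta_{j+1}=\ln(1+(e-1)\theta_j)$, so that $\theta_0<\dots<\theta_4<1$. Put
$$\gamma=\frac{1-\theta_4}{2},\qquad L=\frac{10\ln M}{\theta_1-\theta_0},$$
and choose a constant $\kappa\in(0,\gamma]$ with
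$$1-\kappa>e^{-\gamma(\theta_3-\theta_2)/4}.\tag{4}$$
We use two levels of stability:

- *Stable* means $(\theta_2,\kappa)$-stable, with closure $\mathrm{cl}$.
- *Strongly stable* means $(\theta_4,\gamma)$-stable, with closure $\mathrm{Cl}$.

By (2), strong stability implies stability.

### C. Causal Chains with Advice

*Advice* is a finite-valued random variable $\Gamma$ that may depend on all of $Z$. A random chain $Q$ is *causal given $\Gamma$* if each $Q_t$ is a function of $\Gamma,S_1,\dots,S_{t-1}$. We require these functions to return a chain containing $K$, with whatever stability is claimed for $Q$, on every input. This includes combinations of $\Gamma$ and $Z$ that have probability zero.

Advice is paid for through the Donsker–Varadhan inequality, as in adaptive data analysis [13]. If $\mathbb E e^{X(Z,g)}\le2$ for each fixed value $g$, then
$$\mathbb E X(Z,\Gamma)\le I(Z;\Gamma)+1.\tag{5}$$

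Using the parameters $(\theta_4,\gamma)$, let $\Psi(V)=\psi(\mathrm{Cl}\,V)$. For a chain $A\supseteq K$, define the potential
$$\sigma(A)=\sum_{t=1}^T\big[\Psi(A_t+K_{t-1})-\Psi(A_t)\big].$$

**Lemma 4.** *For chains $K\subseteq A\subseteq A'$,*
$$\sigma(K)\ge\gamma N,\qquad\sigma(\mathrm{Cl}\,A)=\sigma(A),\qquad\sigma(A')\ge\sigma(A)-d(A',A).$$
*If $Q$ is strongly stable and causal given $\Gamma$, then*
$$\mathbb E U(Q)\ge\tfrac\gamma2\,\mathbb E\sigma(Q)-I(Z;\Gamma)-1.\tag{6}$$

The proof is in Appendix B. The central step is the next lemma, which trades half of the non-causal subspace $R$ for a small amount of advice.

**Lemma 5.** *There is a constant $C$ such that the following holds for large $M$. Let $Q$ be strongly stable and causal given $\Gamma$. Let $R$ be any random subspace with $\mathbb E\dim R\le\rho$, and let $m\ge1$ be an integer. Then there are advice $\hat\Gamma$, a strongly stable chain $\hat Q$ causal given $\hat\Gamma$, and a random subspace $\hat R$, such that*

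1. $\mathbb E\dim\hat R\le\rho/2$;
2. $I(Z;\hat\Gamma)\le I(Z;\Gamma)+4m\sqrt{L\rho M}$;
3. $\mathbb E\sigma(\hat Q)\ge\mathbb E\sigma(Q)-(1-\gamma)^mM-4mL\rho$;
4. $\mathbb EU(\hat Q+\hat R)\le\mathbb EU(Q+R)+C(m\Lambda\rho+1)+I(Z;\Gamma)/\ln M$.

The proof is in Appendix E and uses Appendices C and D.

### D. Proof of Theorem 2

Suppose that $\mathbb E[\tau-N]<\rho_0:=\eta M/\Lambda$, where $\eta\le1/4$. Then $\mathbb EN\ge M/4$ and $L\rho_0=O(\eta M)$.

Start with no advice, $Q^0=\mathrm{Cl}\,K$, and the subspace $R^0$ of Lemma 1. Then $U(Q^0+R^0)=0$ and $\mathbb E\sigma(Q^0)\ge\gamma M/4$.

Choose a constant integer $m_0$ with $\sum_{i\ge1}(1-\gamma)^{im_0}\le\gamma/8$. Apply Lemma 5 a total of $s=\lceil2\log_2M\rceil$ times. In round $i=0,\dots,s-1$, use $\rho=2^{-i}\rho_0$ and $m=(i+1)m_0$. Since $\sum_i(i+1)2^{-i/2}$ converges and $s=O(\ln M)$, the final objects satisfy
$$
\begin{aligned}
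I(Z;\Gamma^s)&=O(\sqrt\eta\,M),\\
\mathbb E\sigma(Q^s)&\ge\gamma M/8-O(\eta M),\\
\mathbb EU(Q^s+R^s)&=O(\sqrt\eta\,M+\ln M).
\end{aligned}
$$
The last line uses the fact that the first bound holds in every round. The implied constants do not depend on $\eta$ or $q$.

Also $\Pr(R^s\ne0)\le2^{-s}\rho_0\le1/M$, so $\mathbb EU(Q^s)\le\mathbb EU(Q^s+R^s)+2$. Substituting into (6) gives
$$\gamma^2M/16\le O(\sqrt\eta\,M+\ln M).$$
This is false for a sufficiently small constant $\eta$ and large $M$. ∎

## IV. A Coded Frame Policy

### A. The Algorithm

The policy combines two-phase retransmission [14] with the clique-cover code of Birk and Kol [9]. Let $n=\lceil M/\ln^2M\rceil$. Split the users into $\lceil M/n\rceil$ groups of size $n$, padding the last group with simulated users. The groups are served cyclically in frames of $n+b$ slots.

1. In the first $n$ slots, send each user of the group one fresh uncoded packet.
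2. Form a graph on the users that missed their own packets. Join two of them unless each overheard the packet of the other. If this graph is $k$-colorable, take the sum of the packets in each of the $k$ color classes. Otherwise, idle for the rest of the frame.
3. In the last $b$ slots, send independent uniformly random linear combinations of the $k$ sums.

With $\chi$ the chromatic number of the graph in step 2, we set
$$k=\lceil\mathbb E\chi+n^{2/3}\rceil,\qquad b=\lceil(k+2n^{2/3})/p\rceil.$$
A user that recovers the sums also recovers its packet, since it overheard every other packet in its color class. For $q=2$, all operations are XORs.

### B. Age Analysis

**Theorem 3.** *As $M\to\infty$, uniformly in $q$, the frame policy satisfies*
$$J^\pi\le\frac M2+\left(\frac{\epsilon\ln(1/p)}{2p}+o(1)\right)\frac M{\ln M}.$$

*Proof.* The graph has a binomial number of vertices with mean $\epsilon n$. Given its vertex set, each edge is absent independently with probability $p^2$.

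Bollobás [15] proved that a random graph on $v$ vertices, with constant non-edge probability $a\in(0,1)$, has chromatic number $(1+o(1))v\ln(1/a)/(2\ln v)$ with probability tending to one. Expose the users one at a time, as in [16]. Changing the indicators revealed with one user changes $\chi$ by at most one, so the bounded differences inequality gives
$$\Pr(|\chi-\mathbb E\chi|>n^{2/3})\le2e^{-2n^{1/3}}.$$
Together these facts yield $\mathbb E\chi=(1+o(1))\epsilon n\ln(1/p)/\ln n$. Hence
$$\frac bn=(1+o(1))\frac{\epsilon\ln(1/p)}{p\ln M}.$$

By Hoeffding's inequality, a given user receives at least $k+n^{2/3}$ coded packets except with probability $e^{-\Omega(n^{1/3})}$. These fail to have rank $k$ with probability at most $2^{-n^{2/3}}$. Each frame therefore fails to update that user with probability $\xi\le e^{-\Omega(n^{1/3})}$, independently across frames.

The cycle length is $\ell=\lceil M/n\rceil(n+b)\le(M+n)(1+b/n)$. In the $j$th slot after a user's frame, $1\le j\le\ell$, its age is at most $n+b+j+\ell F$. Here $F$ is the number of consecutive failures ending with that frame. Thus
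$$J^\pi\le n+b+\frac{\ell+1}2+\frac{\ell\xi}{1-\xi}.$$
Since $n+b=o(M/\ln M)$, the result follows. ∎

## V. Discussion

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and $a>0$, and let $q\le M^a$. As $M\to\infty$,*
$$J^*(M,q)=\frac{M+1}2+\Theta\!\left(\frac M{\log M}\right).$$
*The minimum expected time for a one-shot linear code to serve all $M$ users is $M+\Theta(M/\log M)$. The constants depend only on $\epsilon$ and $a$.*

*Proof.* The first claim combines Theorems 1 and 3.

For the second, let $\tau'\ge M$ be the completion time and put $\tau=\min(\tau',2M)$. Then $\tau-N\le2(\tau'-M)$ in all cases, so Theorem 2 gives the lower bound.

For the upper bound, use one frame with $n=M$ and $k=\chi$, and continue step 3 until all users finish. Each slot raises the rank at an unfinished user with probability at least $p/2$. Step 3 therefore takes $O(\mathbb E\chi+\ln M)$ slots on average. ∎

Over a fixed field, the smallest network whose optimal age is within a factor $1+\delta$ of the erasure-free value thus has $e^{\Theta(1/\delta)}$ users as $\delta\to0$. The capacity bound of Remark 1 would allow $O(1/\delta)$ users. Coding from the first slot and reusing overheard coded packets can improve the excess age of the frame policy by at most a constant factor.

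Theorem 2 also recovers the expectation form of the bound in [11], for constant density and polynomial field size. To see this, send all packets uncoded and then multicast an optimal linear index code.

We have not determined the constant in front of $M/\ln M$. The bounds do not match for fields of superpolynomial size, and the converse does not cover packet splitting, nonlinear codes, or dependent erasures.

## Appendix A: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Lift a basis of each quotient in the first sum of (1), and let $\Delta$ be the span of the lifts. Backward induction on $t$ gives $A\subseteq B+\Delta$.

Conversely, suppose $A\subseteq B+\Delta$. Put $\Delta_t=\Delta\cap(A_t+B_t)$ and $\Delta_{T+1}=0$. Then $A_t+B_t=\Delta_t+B_t$ and $\Delta_{t+1}\subseteq A_{t+1}+B_t$. The $t$th quotient therefore has dimension at most $\dim\Delta_t-\dim\Delta_{t+1}$. Summing proves the first equality.

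For the second, set $B_{T+1}=0$ and consider the natural maps
$$(A_t+B_t)/B_t\to(A_{t-1}+B_{t-1})/B_{t-1},\qquad 1\le t\le T+1.$$
The spaces at both ends of this sequence are zero, so the kernels and the cokernels have the same total dimension. These totals are the two sums in (1).

The second sum is unchanged when $B$ is replaced by $A\cap B$. Finally,
$$d(A,B\cap B')\le d(A,A\cap B)+d(A\cap B,A\cap B\cap B')\le d(A,B)+d(A,B').\qquad∎$$

*Proof of Lemma 3.* Dimension is modular and $V\mapsto\dim(V+\mathbb F^S)$ is submodular. Hence
$$\psi(A+B)+\psi(A\cap B)\le\psi(A)+\psi(B).$$
The minimizers above $V$ are therefore closed under intersection, so there is a smallest one. Every minimizer is $(\theta,\alpha)$-stable, and a $(\theta,\alpha)$-stable $V$ is itself a minimizer.

Let $A$ and $B$ be the closures of $V\subseteq V'$. Since $\psi(A+B)\ge\psi(B)$, we get $\psi(A\cap B)\le\psi(A)$, and so $A\subseteq B$.

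For (3), use the second sum in (1) and apply stability to each pair $P_t\subseteq Y_t\cap P_{t-1}$. ∎

## Appendix B: Proof of Lemma 4

The function $\Psi(V)=\min_{Y\supseteq V}\psi(Y)$ is nondecreasing and submodular, and it grows by at most one per added dimension. Consequently, for fixed $\Delta$, the increment
$$\Psi_\Delta(V)=\Psi(V+\Delta)-\Psi(V)$$
is nonincreasing in $V$ and lies in $[0,\dim\Delta]$.

Vectors in $K_T$ vanish on the set $\mathcal D$ of users that decode. Telescoping gives
$$\sigma(K)=\Psi(\mathbb F^M)-\Psi(K_T)\ge\psi(\mathbb F^M)-\psi(\mathbb F^{[M]\setminus\mathcal D})=(1-\theta_4-\gamma)N=\gamma N.$$
The inclusions $V+B\subseteq\mathrm{Cl}\,V+B\subseteq\mathrm{Cl}(V+B)$ give $\Psi(\mathrm{Cl}\,V+B)=\Psi(V+B)$. Hence $\sigma(\mathrm{Cl}\,A)=\sigma(A)$.

If $A'\subseteq A+\Delta$, diminishing increments give $\sigma(A')\ge\sigma(A+\Delta)$. Since $A_t+K_{t-1}\subseteq A_{t-1}$,
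$$
\begin{aligned}
\sigma(A)-\sigma(A+\Delta)&=\sum_t\big[\Psi_\Delta(A_t)-\Psi_\Delta(A_t+K_{t-1})\big]\\
&\le\sum_t\big[\Psi_\Delta(A_t)-\Psi_\Delta(A_{t-1})\big]\le\dim\Delta.
\end{aligned}
$$

To prove (6), fix a value of the advice and draw $Z$ from its unconditional law. Call slot $t$ *open* if $K_{t-1}\not\subseteq Q_t$. This is decided before $S_t$ is drawn.

In an open slot, $(Q_t+K_{t-1})/Q_t$ is one-dimensional. So there are at least $\sigma(Q)$ open slots. By strong stability and $p<\theta_4$, each open slot is counted by $U(Q)$ with conditional probability at least $\gamma$.

Since $1-\gamma(1-e^{-1})\le e^{-\gamma/2}$, successive conditioning gives $\mathbb E\exp(\gamma\sigma(Q)/2-U(Q))\le1$. Now apply (5). ∎

## Appendix C: Random Coordinate Sets

Write $\Pr_j$ and $\mathbb E_j$ when $S$ is $\theta_j$-random. The first lemma is a standard tensorization argument. A related comparison of noise levels appears in [17].

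**Lemma 6.** *Suppose $0\le f(S\cup\{i\})-f(S)\le1$ for all $S$ and $i$. If $\Pr_j(\mathcal A)=e^{-w}$, then*
$$\mathbb E_j[f\mid\mathcal A]\le\mathbb E_{j+1}f+w.$$

*Proof.* By convexity, $\ln(1-\theta_j+\theta_je^x)\le\theta_{j+1}x$ for $x\in[0,1]$. Averaging over one coordinate preserves the hypothesis on $f$. Applying the inequality one coordinate at a time therefore gives $\ln\mathbb E_je^f\le\mathbb E_{j+1}f$. By Jensen's inequality, $\ln\mathbb E_je^f\ge\mathbb E_j[f\mid\mathcal A]-w$. ∎

For subspaces $P\subseteq B$, define
$$w_j(B\mid P)=-\ln{\Pr}_j(B\subseteq P+\mathbb F^S).$$
The next lemma plays the role of Karger's matroid sampling theorem [18]. Its proof follows the isoperimetric approach to thresholds of codes, as in [19].

**Lemma 7.** *Let $P\subseteq Y$ be subspaces and let $\lambda>0$. Suppose that $w_{j+1}(B\mid P)\ge\lambda\dim(B/P)$ whenever $P\subseteq B\subseteq Y$. Put*
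$$B(S)=Y\cap(P+\mathbb F^S),\qquad\zeta=\dim(Y/P)\,e^{-\lambda(\theta_{j+1}-\theta_j)/2}.$$
*Then, for every integer $k\ge1$,*
$$\mathbb E_j\dim(B(S)/P)\le\zeta,\qquad{\Pr}_j\big(w_{j+1}(B(S)\mid P)\ge k\lambda\big)\le\zeta^k.$$

*Proof.* Call $B$ heavy if $w_{j+1}(B\mid P)\ge k\lambda$. For heavy $B$, with $r=\dim(B/P)\ge1$, set
$$\Phi(B)=\binom{r+k-1}{k},\qquad\phi(B)=\binom{r+k-2}{k-1}=\frac{k\,\Phi(B)}{r+k-1}.$$
Set both to zero for other $B$. Heaviness is preserved by enlarging $B$. So if $B_-\subsetneq B_+$, then
$$\Phi(B_+)-\Phi(B_-)\ge\phi(B_+)\ge\phi(B_-).$$

Let $S$ be $x$-random with $\theta_j\le x\le\theta_{j+1}$. Put $F(x)=\mathbb E\Phi(B(S))$ and $\mu_B=\Pr(B(S)=B)$. Let $\partial_B$ be the expected number of coordinates whose flip changes the indicator of $\{B(S)=B\}$.

For a product measure, the functional $\mathrm{Ent}(f)=\mathbb E[f\ln f]-\mathbb Ef\ln\mathbb Ef$ is at most the expected sum of its one-coordinate versions [20, Ch. 4]. For an indicator, each one-coordinate term is at most $1/e$, and it is zero unless the flip changes the indicator. Thus $\mu_B\ln(1/\mu_B)\le\partial_B/2$.

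For heavy $B$, we also have $\ln(1/\mu_B)\ge w_{j+1}(B\mid P)\ge\lambda(r+k)/2$. Differentiating the product measure gives
$$
\begin{aligned}
F'(x)&=\sum_i\mathbb E\big[\Phi(B(S\cup\{i\}))-\Phi(B(S\setminus\{i\}))\big]\\
&\ge\frac12\sum_B\phi(B)\partial_B\ \ge\ \sum_B\phi(B)\mu_B\ln\frac1{\mu_B}\ \ge\ \frac{k\lambda}2F(x).
\end{aligned}
$$
Since $F(\theta_{j+1})\le(\dim (Y/P))^k$, we obtain $F(\theta_j)\le\zeta^k$. This implies the second claim. For $k=1$, the hypothesis gives $\Phi(B)=\dim(B/P)$ for every $B$, which proves the first. ∎

**Lemma 8.** *Let $P$ be a stable chain and let $\Pr_1(\mathcal A)=e^{-w}$. Let $G_1,G_2,\dots$ be independent $\theta_1$-random sets, each conditioned on $\mathcal A$. Put $Y^n=\bigcap_{l\le n}(P+\mathbb F^{G_l})$. For $n\ge n_0:=\lceil\kappa^{-1}\ln M\rceil$,*
$$\mathbb E\,d(Y^n,P)\le1+\frac w\kappa,\qquad\mathbb E\,d\big(Y^{2n-1},P+\mathbb F^{G_{2n}}\big)\le\frac{1+w/\kappa}{n}.$$

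*Proof.* For fixed $Y\supseteq P$, Lemma 2 shows that $S\mapsto d(Y\cap(P+\mathbb F^S),P)$ satisfies the hypothesis of Lemma 6. Together with (3), this gives
$$\mathbb E\,d(Y^{n+1},P)\le(1-\kappa)\,\mathbb E\,d(Y^n,P)+w.$$
The initial value is at most $M$, so the first claim follows.

For the second, write $W^l=P+\mathbb F^{G_l}$ and $Y=Y^{2n}$. Let $Y^{-l}$ be the intersection of $W^1,\dots,W^{2n}$ with $W^l$ omitted.

For each $t$, the spaces $Y^{-l}_t/Y_t$ with $n<l\le2n$ are linearly independent subspaces of $Y^n_t/Y_t$. Indeed, suppose $v_l\in Y_t^{-l}$ and $\sum_lv_l\in Y_t$. Every summand other than $v_l$ lies in $W^l_t$, so $v_l$ does too, and hence $v_l\in Y_t$.

The second formula in (1) now yields
$$\sum_{l=n+1}^{2n}d(Y^{-l},W^l)=\sum_{l=n+1}^{2n}d(Y^{-l},Y)\le d(Y^n,Y)\le d(Y^n,P).$$
The $n$ terms on the left have the same expectation. ∎

## Appendix D: Rare Subspaces

Call a subspace $R$ *rare* for a chain $P$ if
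$$w_1(B\mid P_t)\ge L\dim(B/P_t)\quad\text{for all $t$ and all }P_t\subseteq B\subseteq P_t+R.\tag{7}$$
Such a subspace removes only about $\Lambda$ slots per dimension from $U$. The proof adapts the sparse-basis counting idea of [11], with $w_1$ in place of Hamming weight.

**Lemma 9.** *Let $P$ be stable and causal given $\Gamma$, and let the random subspace $R$ be rare for $P$. For large $M$,*
$$\mathbb EU(P)\le\mathbb EU(P+R)+O(\Lambda)\,\mathbb E\dim R+\frac{I(Z;\Gamma)+1}{\ln M}.$$

*Proof.* **Step 1: counting cosets.** Let $V$ be a stable subspace. Define the *level* of a coset $y+V$ as $\lfloor w_1(V+\mathbb Fy\mid V)/L\rfloor$. Fix $k\ge1$ and put $w=2kL$.

Intersect $n_0$ independent copies of $V+\mathbb F^S$, with $S$ being $\theta_1$-random. A given coset of level $k$ lies in the intersection with probability at least $e^{-n_0w}$. Condition on this event and apply Lemma 8 to the chain $(\mathbb F^M,V,\dots,V)$. By Markov's inequality, the intersection has dimension at most $2(1+w/\kappa)$ over $V$ with conditional probability at least $1/2$.

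An intersection of that dimension contains at most $q^{2(1+w/\kappa)}$ cosets. The number of cosets of level $k$ is therefore at most
$$2e^{n_0w}q^{2(1+w/\kappa)}\le M^{C_1\Lambda k}$$
for a constant $C_1$. Fix an ordering of these cosets for every $V$ and $k$, and put $\nu=C_1\Lambda+2$.

**Step 2: certificates.** A *certificate* consists of:

- a finite set $\mathcal B$ of triples $(t,k,a)$ with $1\le t\le T$, $k\ge1$ and $1\le a\le M^{C_1\Lambda k}$;
- a set $\mathcal U$ of slots, each $u\in\mathcal U$ carrying integer labels $1\le t_u<u$ and $k_u\ge1$.

The triple $(t,k,a)$ names the $a$th coset of level $k$ modulo $P_t$, if it exists. Let $Y_t$ be the span of $P_t$ and the cosets named at time $t$.

The certificate *holds* if, for each $u\in\mathcal U$ and with $t=t_u$, the pair $P_t\subseteq Y_t$ satisfies the hypothesis of Lemma 7 with $j=0$ and $\lambda=L$, and
$$w_1\big(Y_t\cap(P_t+\mathbb F^{S_u})\mid P_t\big)\ge k_uL.$$
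Its *score* is
$$\sum_{u\in\mathcal U}k_u-\nu\sum_{(t,k,a)\in\mathcal B}k.$$

Fix a value of the advice and draw $Z$ from its unconditional law. The pair used at slot $u$ is determined before $S_u$. By Lemma 7 and the choice of $L$, a given certificate therefore holds with probability at most $\prod_uM^{-4k_u}$.

Let $X$ be the supremum of the scores of certificates that hold. Summing over all certificates gives
$$
\begin{aligned}
\mathbb EM^X&\le\Big(1+T\sum_{k\ge1}M^{-3k}\Big)^T\prod_{k\ge1}\big(1+M^{-\nu k}\big)^{TM^{C_1\Lambda k}}\\
&\le\exp\Big(T^2\sum_{k\ge1}M^{-3k}+T\sum_{k\ge1}M^{-2k}\Big)\le2 .
\end{aligned}
$$
For the true advice, (5) gives $\mathbb EX\le(I(Z;\Gamma)+1)/\ln M$.

**Step 3: constructing a certificate.** Consider a slot $u$ counted by $U(P)$ but not by $U(P+R)$. Some vector of $K_{u-1}\subseteq P_{u-1}$ lies in $P_u+R+\mathbb F^{S_u}$ but not in $P_u+\mathbb F^{S_u}$. Take its component $y_u\in R$ in any such decomposition. Then
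$$y_u\notin P_u,\qquad y_u\in P_{u-1}+\mathbb F^{S_u}.$$

Let $t_u\le u$ be the first $t$ with $y_u\notin P_t$. Put $r_t=\dim(R\cap P_{t-1})-\dim(R\cap P_t)$, so that $\sum_tr_t\le\dim R$. If $t_u=u$, then $r_u\ge1$. There are at most $\dim R$ such slots, and we discard them.

For each remaining slot, $y_u\in P_{t_u}+\mathbb F^{S_u}$. Let $k_u$ be the level of $y_u+P_{t_u}$. By (7), $k_u\ge1$.

Fix $t$, and let $n_t$ be the number of remaining slots with $t_u=t$. Their vectors lie in $R\cap P_{t-1}$, so they have rank at most $r_t$ modulo $P_t$. Among these slots, let $n(k)$ count those with $k_u\le k$, and let $r(k)$ be the rank of their vectors modulo $P_t$.

Choose $k^*\ge0$ to maximize $n(k)-\nu r(k)$, and put the slots with $k_u\le k^*$ in $\mathcal U$. Select a basis from their cosets greedily, in order of increasing level, and name it in $\mathcal B$. The contribution to the score is
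$$\sum_{k=0}^{k^*-1}\Big[\big(n(k^*)-\nu r(k^*)\big)-\big(n(k)-\nu r(k)\big)\Big].$$
Every term is nonnegative, and $n(0)=r(0)=0$. The contribution is thus at least $n(k^*)-\nu r(k^*)\ge n_t-\nu r_t$.

Do this for every $t$. The resulting certificate holds, because $Y_t\subseteq P_t+R$ and each selected $y_u$ lies in $Y_{t_u}$. Hence
$$U(P)-U(P+R)\le X+(\nu+1)\dim R.$$
Taking expectations completes the proof. ∎

## Appendix E: Proof of Lemma 5

We first enlarge $Q$ to a chain $P$ for which $R$ is rare. The advice describing $P$ is affordable in Lemma 9, where its cost is divided by $\ln M$, but not in (6). We therefore cover $P$ by a chain with much cheaper advice, leaving an error subspace $\hat R$.

Set $\lambda=8mL$ and $n=\lceil2\lambda/\kappa\rceil\ge n_0$.

**Step 1: making $R$ rare.** Start with $P^0=Q$. If $R$ is not rare for $P^{i-1}$, let $t_i$ be the largest time at which (7) fails. Choose a violating subspace $B_i$ by a fixed rule, and write
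$$b_i=\dim(B_i/P^{i-1}_{t_i})\ge1,\qquad \omega_i=w_1(B_i\mid P^{i-1}_{t_i})<Lb_i.$$
Draw $2n-1$ independent $\theta_1$-random sets $G_{i,l}$, each conditioned on $B_i\subseteq P^{i-1}_{t_i}+\mathbb F^{G_{i,l}}$. Define
$$Y^i_t=\begin{cases}\bigcap_l\big(P^{i-1}_t+\mathbb F^{G_{i,l}}\big),&t\le t_i,\\ P^{i-1}_t,&t>t_i,\end{cases}\qquad P^i=\mathrm{cl}\,Y^i.$$

The terms after $t_i$ do not change, so $t_{i+1}\le t_i$. Since $B_i\subseteq P^i_{t_i}$, iteration $i$ raises the dimension of the intersection of $R$ with the term at time $t_i$ by at least $b_i$. Moving to an earlier time cannot lower this dimension. Therefore
$$\sum_ib_i\le\dim R.\tag{8}$$
The procedure ends with a stable chain $P\supseteq Q$ for which $R$ is rare.

Let $\Gamma'$ consist of $\Gamma$, the times $t_i$, and the sets $G_{i,l}$. The term $P_t$ is computed from $Q_t$ and $\Gamma'$ alone, so $P$ is causal given $\Gamma'$.

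To bound the information in $\Gamma'$, use a reference law in which each time is uniform on $\{1,\dots,T,\text{stop}\}$ and the sets are unconditioned. Given $(Z,\Gamma,R)$, the log-likelihood ratio of the new advice against this law is at most
$$(\dim R+1)\ln(T+1)+2n\sum_i\omega_i .$$
The expectation of this bound is at least $I(Z;\Gamma'\mid\Gamma)$. By (8),
$$I(Z;\Gamma')\le I(Z;\Gamma)+O(m\rho\ln^2M+\ln M).$$
Lemma 9 and $U(P+R)\le U(Q+R)$ now give
$$\mathbb EU(P)\le\mathbb EU(Q+R)+O(m\Lambda\rho+1)+I(Z;\Gamma)/\ln M.\tag{9}$$

**Step 2: covering $P$.** For chains $A,B$ and a set $H\subseteq[M]$, define
$$c_H(A,B)=\min\big\{|H'|+\lambda\dim\Delta:\ A\subseteq B+\mathbb F^{H\cup H'}+\Delta\big\},$$
where the minimum is over sets $H'\subseteq[M]$ and subspaces $\Delta$. Let $H$ be $\theta_4$-random and independent of everything so far. We claim that
$$\mathbb E\,c_H(P,Q)\le4L\rho.\tag{10}$$

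*The intersections.* The function $H\mapsto-c_H(A,B)$ satisfies the hypothesis of Lemma 6. Condition on $(Z,\Gamma,R)$ and on the iterations before $i$. Let $G$ be one more independent set with the law of the $G_{i,l}$. Using Lemma 6 and $\theta_4>\theta_2$, and then Lemma 8, we get
$$
\begin{aligned}
\mathbb E\,c_H(Y^i,P^{i-1})&\le\omega_i+\lambda\,\mathbb E\,d(Y^i,P^{i-1}+\mathbb F^G)\\
&\le\omega_i+\frac{\lambda(1+\omega_i/\kappa)}n\le2Lb_i.
\end{aligned}
\tag{11}
$$

*The closures.* For fixed subspaces $V\subseteq A$, put $A^+=A+\mathrm{cl}\,V$. We show by induction on $\dim(A^+/A)$ that
$$\mathbb E\min\{|H'|:\ A^+\subseteq A+\mathbb F^{H\cup H'}\}\le\tfrac\gamma2\dim(A^+/A).\tag{12}$$
Suppose $A^+\ne A$, and use $\psi$ with parameters $(\theta_2,\kappa)$. Since $\psi(A\cap\mathrm{cl}\,V)\ge\psi(\mathrm{cl}\,V)$, submodularity gives $\psi(A^+)\le\psi(A)$. By (2),
$$\mathbb E_2\dim\frac{A^+\cap(A+\mathbb F^S)}A\ge(1-\kappa)\dim\frac{A^+}A.$$
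In view of (4), the first conclusion of Lemma 7 fails for $j=2$ and parameter $\gamma/2$. So some $B$ with $A\subsetneq B\subseteq A^+$ has $w_3(B\mid A)<\frac\gamma2\dim(B/A)$.

Apply Lemma 6 with $j=3$ to $f(H)=-\min\{|H'|:B\subseteq A+\mathbb F^{H\cup H'}\}$ and the event $\{f=0\}$. It shows that covering $B$ takes at most $w_3(B\mid A)$ added coordinates on average. The induction hypothesis for $V\subseteq B$ completes the proof of (12).

*Combining the covers.* Set $P_{T+1}=0$. For every $t$ and $i$, apply (12) with
$$V=Y^i_t,\qquad A=P_{t+1}+Y^i_t,\qquad A^+=P_{t+1}+P^i_t.$$
For fixed $t$, the dimensions $\dim(A^+/A)$ sum to at most $\dim\big(P_t/(P_{t+1}+Q_t)\big)$. By (1), their total over $t$ is at most $d(P,Q)$.

Let $H'$ be the union of all the added sets from (11) and (12), and let $\Delta$ be the sum of the subspaces from (11). Put $W=Q+\mathbb F^{H\cup H'}+\Delta$. If $P_{t+1}\subseteq W_t$, then
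$$P^{i-1}_t\subseteq W_t\ \Longrightarrow\ Y^i_t\subseteq W_t\ \Longrightarrow\ P^i_t\subseteq W_t .$$
Induction backward in $t$ and forward in $i$ gives $P\subseteq W$. With (8), this shows that
$$\mathbb E\,c_H(P,Q)\le2L\rho+\tfrac\gamma2\,\mathbb E\,d(P,Q).\tag{13}$$

On the other hand, Lemma 2 gives
$$d(P,Q)\le d(P,Q+\mathbb F^H)+d\big(P\cap(Q+\mathbb F^H),Q\big).$$
The first term is at most $c_H(P,Q)$. Since $Q$ is strongly stable and $H$ is independent of $(P,Q)$, inequality (3) bounds the expectation of the second by $(1-\gamma)\mathbb E\,d(P,Q)$. Hence $\gamma\,\mathbb E\,d(P,Q)\le\mathbb E\,c_H(P,Q)$. Substituting into (13) proves (10).

**Step 3: the new objects.** Draw independent copies $H_1,\dots,H_m$ of $H$, and let $(H'_l,\Delta_l)$ attain $c_{H_l}(P,Q)$. Define
$$V=\bigcap_{l=1}^m\big(Q+\mathbb F^{H_l\cup H_l'}\big),\qquad\hat Q=\mathrm{Cl}\,V,\qquad\hat\Gamma=\big(\Gamma,(H_l,H'_l)_{l\le m}\big).$$
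The chain $\hat Q$ is strongly stable and causal given $\hat\Gamma$. Let $\hat R$ be a subspace of minimum dimension with $P\subseteq V+\hat R$. We verify the four claims.

1. By Lemma 2 and (10), $\mathbb E\dim\hat R\le\sum_l\mathbb E\dim\Delta_l\le4mL\rho/\lambda=\rho/2$.

2. The sets $H_l$ are independent of $(Z,\Gamma)$, so the added information is at most the total entropy of the sets $H_l'$. A Bernoulli variable of mean $x$ has entropy at most $2\sqrt x$. By subadditivity, Cauchy–Schwarz and (10), each $H'_l$ has entropy at most $2\sqrt{M\,\mathbb E|H'_l|}\le4\sqrt{L\rho M}$.

3. Put $V^0=\bigcap_l(Q+\mathbb F^{H_l})$. Lemma 2 gives $d(V,V^0)\le\sum_l|H_l'|$, whose expectation is at most $4mL\rho$. Applying (3) $m$ times gives $\mathbb E\,d(V^0,Q)\le(1-\gamma)^mM$. The claim follows from the triangle inequality and Lemma 4.

4. Since $P\subseteq\hat Q+\hat R$, we have $U(\hat Q+\hat R)\le U(P)$. The claim follows from (9). ∎
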